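# Tuning-Free Precision Matrix Estimation Beyond the Gaussian: A Classification and an Optimal Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning-free estimators of a sparse precision matrix regress each variable on the others and set the penalty by randomizing the regression errors. We determine the distributions for which this calibration is exact. Permutations and ranks are exact only for Gaussian data. The only other linear randomization is a change of signs. On a connected graph it is exact only for elliptical data, apart from exceptions indexed by finite root systems. The restriction matters: under multivariate $t$ sampling in polynomial dimension, the graphical Rank Lasso can have $\ell_1$ error of order at least $\sqrt{n/\log d}$. We then construct a convex estimator whose closed-form penalty is valid at every sample size whenever sign changes are exact. It attains the Gaussian minimax rates over elliptical distributions, with no moment assumption and no bound on the condition number. On well-conditioned models it agrees to first order with the square-root Lasso computed from the unobserved Gaussian sample.

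## 1. Introduction

A Gaussian graphical model is described by the zero pattern of its precision matrix $\mathbf\Omega=\mathbf\Sigma^{-1}$. When the dimension $d$ exceeds the sample size $n$, a standard way to estimate $\mathbf\Omega$ is to run one penalized regression per variable (Meinshausen & Bühlmann, 2006; Yuan, 2010). This requires $d$ penalty levels. The scaled Lasso and TIGER remove their dependence on the noise variances (Sun & Zhang, 2013; Liu & Wang, 2017), but rely on normality.

Tran & Yu (2022) sought a method that needs no tuning in finite samples, tolerates heavy tails, and loses little on Gaussian data. Their gRankLasso applies the Rank Lasso of Wang et al. (2020) to each column and simulates the penalty from random permutations. They prove rates for Gaussian data and support robustness by experiments with multivariate $t$ data. They leave optimality in the Frobenius and elementwise norms open.

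In a single regression, the permutation rule is exact for every continuous error distribution, provided the error is independent of the regressors. In a graphical model, each response is also a regressor in the other equations, so the $d$ requirements constrain one another. We ask which joint distributions satisfy them, and whether the three goals can be met together.

**Contributions:** We answer both questions.

1. We classify the distributions that admit an exact linear randomization of all nodewise errors (Theorem 3.1). No moments are assumed. Even the existence of a symmetric positive definite $\mathbf\Omega$ is a conclusion.
2. We show that gRankLasso, with its recommended constants, is inconsistent under multivariate $t_3$ sampling when $d=n^{2.4}$ (Theorem 3.3).
3. We give a convex estimator that meets all three goals (Theorems 3.4, 3.5 and 3.7). Its two stages attain the minimax rates in the matrix $\ell_1$, spectral, Frobenius and elementwise norms, and neither stage is tuned.

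**Notation:** For a matrix $\mathbf A$, $\mathbf A_{*,j}$ is column $j$ and $\mathbf A_{*,-j}$ omits that column. The norms $\|\mathbf A\|_1$, $\|\mathbf A\|_F$ and $\|\mathbf A\|_{\max}$ are the largest column $\ell_1$ norm, the Frobenius norm and the largest absolute entry. We write $\circ$ for the entrywise product, $e_j$ for a coordinate vector, and $\|h\|_\Sigma^2=h^T\mathbf\Sigma h$. Vectors indexed by $k\ne j$ are padded with a zero when needed.

## 2. Method

### 2.1. Column-by-column estimation and exact randomization

Let $X\in\mathbb R^d$ have a Lebesgue density. Given coefficient vectors $\beta^{(1)},\dots,\beta^{(d)}$, define the errors
$$\epsilon_j=X_j-X_{-j}^T\beta^{(j)}.$$
The graph joins $j$ and $k$ if $\beta^{(j)}_k\neq0$ or $\beta^{(k)}_j\ne0$. In a Gaussian model,
$$\beta^{(j)}=-\mathbf\Omega_{-j,j}/\mathbf\Omega_{jj}.\tag{1}$$
Let the rows of $\mathbf X\in\mathbb R^{n\times d}$ be independent copies of $X$, and let $\epsilon^{(j)}\in\mathbb R^n$ collect the errors at node $j$.

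**Definition 2.1.** A fixed $n\times n$ matrix $\mathbf T\ne\mathbf I$ is an *exact randomization* if, for every $j$, the pairs $(\mathbf X_{*,-j},\mathbf T\epsilon^{(j)})$ and $(\mathbf X_{*,-j},\epsilon^{(j)})$ have the same law. The model is *rank pivotal* if, for every $j$, the ranks of $\epsilon^{(j)}$ are independent of $\mathbf X_{*,-j}$. It is *reflective* if, for every $j$, the conditional law of $\epsilon_j$ given $X_{-j}$ is symmetric about zero.

Exact randomizations cover calibration by permutations, rotations and sign changes. Rank pivotality is the property behind gRankLasso. That method chooses $\hat\beta^{(j)}_{\rm rank}$ to minimize
$$\frac1{n(n-1)}\sum_{i\ne m}|r_i-r_m|+\lambda_j\|\beta\|_1,\qquad r=\mathbf X_{*,j}-\mathbf X_{*,-j}\beta.\tag{2}$$
Here $\lambda_j$ is $c$ times the $(1-\alpha)$-quantile, given $\mathbf X$, of $\frac2n\|\mathbf X_{*,-j}^T\phi^\pi\|_\infty$, where $\phi_i^\pi=(2\pi(i)-n-1)/(n-1)$ and $\pi$ is a uniform permutation. The recommended values are $c=1.01$ and $\alpha=0.1$. Column $j$ of $\hat{\mathbf\Omega}_{\rm rank}$ is a positive multiple of $e_j-\hat\beta^{(j)}_{\rm rank}$.

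### 2.2. The proposed method: gFlipLasso

Fix a node $j$, a constant $c>1$ and a level $\alpha$. For $k\ne j$, put
$$\rho_i=\frac{\|\mathbf X_{i,-j}\|_2}{\sqrt d},\qquad y_i=\frac{\mathbf X_{ij}}{\rho_i},\qquad \mathbf U_{ik}=\frac{\mathbf X_{ik}}{\rho_i},\qquad \ell_k=\frac{\|\mathbf U_{*,k}\|_2}{\sqrt n}.$$
The rescaled errors remain heteroscedastic in general, so rescaling alone does not give an exact calibration. We also change the loss. Define
$$K=\{\psi\in\mathbb R^n:\ \|\psi\|_2\le1,\ \|\mathbf U_{*,k}\circ\psi\|_2\le c\ell_k\ \text{ for all }k\ne j\},\qquad Q(r)=\max_{\psi\in K}\psi^Tr.$$
The estimator is
$$\hat\beta^{(j)}\in\operatorname*{argmin}_\beta\Big\{Q(y-\mathbf U\beta)+\lambda\sum_k\ell_k|\beta_k|\Big\},\qquad \lambda=c^2\sqrt{2\log(2d/\alpha)},\tag{3}$$
$$\hat\sigma_j^2=n^{-1}\|y-\mathbf U\hat\beta^{(j)}\|_2^2,\qquad \hat{\mathbf\Omega}_{*,j}=(e_j-\hat\beta^{(j)})/\hat\sigma_j^2.$$
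If $\hat\sigma_j=0$, the column is set to zero.

With only the first constraint in $K$, problem (3) is the square-root Lasso (Belloni et al., 2011). The other constraints cap the variance of each coordinate of the score under random sign changes, whatever the magnitudes of the errors.

The dual of (3) maximizes $y^T\psi$ over $\psi\in K$ subject to $|\mathbf U_{*,k}^T\psi|\le\lambda\ell_k$. This is a second-order cone program in $n$ variables, and $\hat\beta^{(j)}$ is read from the multipliers of the linear constraints.

### 2.3. A second stage without tuning

Let $\mathbf Y$ have rows $\sqrt d\,\mathbf X_{i,*}/\|\mathbf X_{i,*}\|_2$, and let $\mathbf S=\mathbf Y^T\mathbf Y/n$. We combine the usual bias correction (Janková & van de Geer, 2018) with an adaptive threshold (Cai & Liu, 2011):
$$\tilde{\mathbf\Omega}=\hat{\mathbf\Omega}+\hat{\mathbf\Omega}^T-\hat{\mathbf\Omega}^T\mathbf S\hat{\mathbf\Omega},\qquad \hat v_{jk}^2=\frac1n\sum_i(\mathbf Y\hat{\mathbf\Omega})_{ij}^2(\mathbf Y\hat{\mathbf\Omega})_{ik}^2,$$
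$$\hat E=\big\{\{j,k\}:\ j\neq k,\ |\tilde{\mathbf\Omega}_{jk}|>3\hat v_{jk}\sqrt{(\log d)/n}\big\}.$$
Both stages are unchanged when the rows of $\mathbf X$ are multiplied by positive numbers.

## 3. Theoretical analysis

Let $S_j$ be the support of $\beta^{(j)}$. For $s,\xi\ge1$, define
$$\mathcal M(s,\xi)=\{\mathbf\Omega\succ0:\ \Lambda_{\max}(\mathbf\Omega)\le\xi,\ \max_k\mathbf\Sigma_{kk}\le\xi,\ \max_j|S_j|\le s\}.$$
The class allows $\Lambda_{\max}(\mathbf\Sigma)$ to grow with $d$. Our rates use two conditions.

**(C1)** $\mathbf X_{i,*}=w_i\mathbf Z_{i,*}$, where the rows of $\mathbf Z$ are independent $N(0,\mathbf\Sigma)$ and $\mathbf\Omega\in\mathcal M(s,\xi)$. The $w_i>0$ are arbitrary and may depend on $\mathbf Z$. The unidentifiable scale of $\mathbf\Sigma$ is fixed by $\mathbb E(d/\|\mathbf Z_{1,*}\|_2^2)=1$.

**(C2)** $C_0s\log d\le n\le d^2/\log d$, for a large enough constant $C_0=C_0(\xi,c)$.

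Every centered elliptical law with a density has the representation $X=wZ$ in (C1). Every matrix in the class of Tran & Yu satisfies (C1) after rescaling, with $\xi$ replaced by $3\xi^2$. Unless stated otherwise, $C$ depends only on $\xi$ and $c$.

### 3.1. Main theorems

Call a connected component $A$ of the graph of $\mathbf\Omega$ *exceptional* if $(\mathbf\Omega_{jk}/\sqrt{\mathbf\Omega_{jj}\mathbf\Omega_{kk}})_{j,k\in A}$ is the Gram matrix of a set of unit roots of a finite reflection group.

**Theorem 3.1.** *(Classification) In the setting of Section 2.1, suppose that $n\ge3$ and that no node is isolated.*

*(a) The following are equivalent:*
- *the model is rank pivotal;*
- *some non-diagonal matrix is an exact randomization;*
- *$X$ is Gaussian and (1) holds.*

*(b) Some diagonal matrix is an exact randomization if and only if the model is reflective. In that case (1) holds for some symmetric $\mathbf\Omega\succ0$. For each non-exceptional component $A$, the law of $X$ is invariant under all linear maps of $X_A$ that preserve $x^T\mathbf\Omega_{AA}x$. In particular, $X_A$ is elliptical.*

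*(c) Given $\mathbf\Omega\succ0$ and the coefficients (1), every centered elliptical density with scatter $\mathbf\Omega^{-1}$ is reflective. If the graph is connected and exceptional, there are also non-elliptical reflective densities.*

For an exceptional example, take the partial sums of $d+1$ exchangeable increments with total zero. Each partial sum is conditionally symmetric about the average of its two neighbors. This is the root system $A_d$.

Exceptions are rare. By the classification of finite reflection groups, an exceptional component with at least three nodes has all its nonzero partial correlations in $\pm\{\cos(2\pi/5),1/2,1/\sqrt2,\cos(\pi/5)\}$. Large connected models in $\mathcal M(s,\xi)$ are never exceptional.

**Corollary 3.2.** *Let $\mathbf\Omega\in\mathcal M(s,\xi)$ have a connected graph, with $d>8+4\xi^4$. A density is reflective with coefficients (1) if and only if it is centered elliptical with scatter $\mathbf\Omega^{-1}$.*

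We next show what the loss of rank pivotality costs. Let $w>0$ be independent of $g\sim N(0,1)$, let $F$ be the distribution function of $wg$, and put
$$\kappa^2=3\,\mathbb E\big[w^2(2F(wg)-1)^2\big]\big/\mathbb Ew^2.$$

**Theorem 3.3.** *(Failure of the permutation rule) Let $X=wZ$, where $w$ is independent of $Z\sim N(0,\mathbf\Sigma)$ and has a fixed law with a finite moment of some order above two. Let $\mathbf\Sigma$ have unit diagonal and eigenvalues in $[\xi^{-1},\xi]$. Suppose that*
$$\frac{\log d}{\log n}\to\gamma\in(1,\infty),\qquad\frac{\log(1/\alpha)}{\log d}\to b,\qquad \kappa^2\Big(1-\frac1\gamma\Big)>c^2(1+b).$$
*Then, for every node $j$ and every $\zeta>0$,*
$$\limsup_n\ \mathbb P\Big(\|\hat\beta^{(j)}_{\rm rank}-\beta^{(j)}\|_1\le\zeta\sqrt{n/\log d}\Big)\le C\zeta,$$
*where $C$ may also depend on $\gamma$, $b$ and the law of $w$. If the maximum degree satisfies $s\log d=o(n)$, then $\inf_{t>0}\|t\hat{\mathbf\Omega}_{\rm rank}-\mathbf\Omega\|_1\ge1/2$ with probability tending to one.*

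The function $w\mapsto\mathbb E_g(2F(wg)-1)^2$ is strictly increasing and has mean $1/3$. Hence $\kappa>1$ whenever $w$ is not constant.

For $t_3$ data, weighting by $w^2$ turns $wg$ into $\sqrt3\tan\theta$ with $\theta$ uniform on $(-\pi/2,\pi/2)$, and then $2F(wg)-1=\frac2\pi(\theta+\sin\theta\cos\theta)$. This gives $\kappa^2=1+15/(2\pi^2)\approx1.76$, so the recommended constants fail for $\gamma\ge2.4$. For $t_\nu$ data, $\kappa^2\to3$ as $\nu\downarrow2$. With $\alpha$ fixed, every $c<\sqrt3$ therefore fails for some $t$ law and some $\gamma$.

The theorem concerns the estimator before symmetrization. It does not conflict with the theorems of Tran & Yu, which are Gaussian, or with their simulations, which have $d\le4n$.

**Theorem 3.4.** *(Finite-sample validity) Consider any reflective model, any $n$ and $d\ge 2$, and any node $j$. With probability at least $1-\alpha$, some $\psi^*\in\partial Q(y-\mathbf U\beta^{(j)})$ satisfies*
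$$|\mathbf U_{*,k}^T\psi^*|\le\lambda\ell_k/c\quad\text{for all }k\ne j.$$
*On this event, $\delta=\hat\beta^{(j)}-\beta^{(j)}$ satisfies $\sum_{k\notin S_j}\ell_k|\delta_k|\le\frac{c+1}{c-1}\sum_{k\in S_j}\ell_k|\delta_k|$.*

This is the subgradient guarantee that gRankLasso has for Gaussian data. It needs no sparsity, moments or eigenvalue bounds. By Theorem 3.1 it covers, up to centering, every model without isolated nodes that has an exact randomization.

**Theorem 3.5.** *(Minimax rates) Assume (C1) and (C2), and take $\alpha=d^{-2}$. With probability at least $1-C/d$,*
$$\|\hat{\mathbf\Omega}-\mathbf\Omega\|_1\le Cs\sqrt{\frac{\log d}n},\qquad\|\hat{\mathbf\Omega}-\mathbf\Omega\|_F\le C\sqrt{\frac{ds\log d}n},$$
$$\|\tilde{\mathbf\Omega}-\mathbf\Omega\|_{\max}\le C\Big(\sqrt{\frac{\log d}n}+\frac{s\log d}n\Big).$$

The symmetric matrix nearest to $\hat{\mathbf\Omega}$ in $\|\cdot\|_1$ has at most twice the $\ell_1$ error (Yuan, 2010), so it obeys the first bound in spectral norm too.

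These rates match the lower bounds for the Gaussian submodel. Cai et al. (2016) treat the operator and Frobenius norms when $d\ge n^{1+\varepsilon}$ and $s^2\log^3d=O(n)$. Ren et al. (2015) treat the elementwise norm when $d\ge s^{2+\varepsilon}$. Our scale convention does not affect the comparison, because the scale of a Gaussian sample can be estimated at rate $n^{-1/2}$.

**Corollary 3.6.** *(Graph recovery) If in addition $s\log d=o(\sqrt n)$, then with probability tending to one $\hat E$ has no false edge and contains every edge with $|\mathbf\Omega_{jk}|\ge C\sqrt{(\log d)/n}$.*

Finally, let $\check\beta^{(j)}$ be the square-root Lasso computed from the unobserved Gaussian sample. It minimizes
$$\|\mathbf Z_{*,j}-\mathbf Z_{*,-j}\beta\|_2+\lambda\sum_kn^{-1/2}\|\mathbf Z_{*,k}\|_2|\beta_k|.$$

**Theorem 3.7.** *(Efficiency) Assume (C1), (C2), $\Lambda_{\max}(\mathbf\Sigma)\le\xi$, $s\log^2d=o(n)$ and $d^{-2}\le\alpha\le1/2$. For every node $j$,*
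$$\|\hat\beta^{(j)}-\check\beta^{(j)}\|_2=o_P\big(\sqrt{s(\log d)/n}\big).$$

The usual Gaussian penalty for the square-root Lasso is $c\,\Phi^{-1}(1-\alpha/(2d))$. Ours is larger by the factor $c+o(1)$, and $c$ may be fixed arbitrarily close to one.

### 3.2. Comparison to existing methods

*Table 1. Pivotal losses for column-by-column estimation.*

| Method | Finite-sample calibration | Gaussian efficiency of the loss |
|---|---|---|
| Square-root Lasso | Gaussian models | $1$ |
| gRankLasso | Gaussian models | $3/\pi$ |
| Least absolute deviations | Zero conditional medians | $2/\pi$ |
| gFlipLasso | Reflective models | $1$, in the sense of Theorem 3.7 |

Penalized least absolute deviations (Belloni & Chernozhukov, 2011; Wang, 2013) uses only the signs of the errors. Theorem 3.1 does not restrict it, but it loses efficiency.

For Gaussian data, rates like those of Theorem 3.5 are due to Sun & Zhang (2013) and Ren et al. (2015). Methods based on Kendall's tau cover heavy tails, and also unknown marginal transformations. The bounds of Liu et al. (2012) and Zhao & Liu (2014) grow with $\|\mathbf\Omega\|_1$. Barber & Kolar (2018) avoid this under a bounded condition number, with a penalty that depends on unknown constants. Spatial signs were used for precision estimation by Lu & Feng (2025), also with a tuned penalty.

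Self-normalized bounds under sign symmetry go back to Efron (1969). They underlie the conic instrumental-variable estimator of Gautier & Tsybakov (2011), the closest relative of (3) that we know. Belloni et al. (2012, 2017) use asymptotic self-normalization. Our step is to place the constraints in the dual ball of the loss. The resulting loss is not quadratic, and Lemma A.5 supplies the argument needed for fast rates.

Theorem 3.1 builds on the Darmois–Skitovich theorem and on Eaton & Perlman (1977). Its symmetry conclusion extends the compatibility condition of Besag (1974) to laws without moments. The mechanism in Theorem 3.3 is related to the noise barrier of Bellec (2018).

## 4. Discussion

On large connected graphs in $\mathcal M(s,\xi)$, exact randomization of nodewise errors forces the distribution to be elliptical. On that family, exact calibration, robustness and efficiency are compatible. Outside the Gaussian case, a zero of $\mathbf\Omega$ means a vanishing partial correlation and no longer conditional independence.

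Some questions remain. On a disconnected graph, a reflective law may give each component its own radius. Theorem 3.4 covers this case, but our rates assume a common radius. Our class permits an unbounded condition number, yet it does not contain all the models of Kelner et al. (2020). We have not studied the estimator numerically.

## References

- Barber, R. F. and Kolar, M. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.*, 2018.
- Bellec, P. C. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv preprint, 2018.
- Belloni, A. and Chernozhukov, V. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.*, 2011.
- Belloni, A., Chernozhukov, V., and Wang, L. Square-root lasso. *Biometrika*, 2011.
- Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica*, 2012.
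- Belloni, A., Kaul, A., and Rosenbaum, M. Pivotal estimation via self-normalization for high-dimensional linear models with error in variables. arXiv:1708.08353, 2017.
- Besag, J. Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 1974.
- Cai, T. and Liu, W. Adaptive thresholding for sparse covariance matrix estimation. *JASA*, 2011.
- Cai, T., Liu, W., and Zhou, H. Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Ann. Statist.*, 2016.
- Eaton, M. L. and Perlman, M. D. Generating $O(n)$ with reflections. *Pacific J. Math.*, 1977.
- Efron, B. Student's $t$-test under symmetry conditions. *JASA*, 1969.
- Gautier, E. and Tsybakov, A. High-dimensional instrumental variables regression and confidence sets. arXiv preprint, 2011.
- Humphreys, J. *Reflection Groups and Coxeter Groups*. Cambridge, 1990.
- Janková, J. and van de Geer, S. Inference in high-dimensional graphical models. *Handbook of Graphical Models*, 2018.
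- Kagan, A., Linnik, Y., and Rao, C. R. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- Kelner, J., Koehler, F., Meka, R., and Moitra, A. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*, 2020.
- Kuchibhotla, A. and Chakrabortty, A. Moving beyond sub-Gaussianity in high-dimensional statistics. *Inf. Inference*, 2022.
- Liu, H., Han, F., and Zhang, C.-H. Transelliptical graphical models. *NeurIPS*, 2012.
- Liu, H. and Wang, L. TIGER: A tuning-insensitive approach for optimally estimating Gaussian graphical models. *Electron. J. Stat.*, 2017.
- Lu, Z. and Feng, L. Robust sparse precision matrix estimation and its application. arXiv:2503.03575, 2025.
- Meinshausen, N. and Bühlmann, P. High-dimensional graphs and variable selection with the lasso. *Ann. Statist.*, 2006.
- Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 2015.
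- Sun, T. and Zhang, C.-H. Sparse matrix inversion with scaled lasso. *JMLR*, 2013.
- Tran, C. and Yu, G. A completely tuning-free and robust approach to sparse precision matrix estimation. *ICML*, 2022.
- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.
- Wang, L. The $L_1$ penalized LAD estimator for high dimensional linear regression. *J. Multivariate Anal.*, 2013.
- Wang, L., Peng, B., Bradic, J., Li, R., and Wu, Y. A tuning-free robust and efficient approach to high-dimensional regression. *JASA*, 2020.
- Yuan, M. High dimensional inverse covariance matrix estimation via linear programming. *JMLR*, 2010.
- Zhao, T. and Liu, H. Calibrated precision matrix estimation for high-dimensional elliptical distributions. *IEEE Trans. Inf. Theory*, 2014.

## A. Proofs

### A.1. Preliminaries

Besides standard concentration and comparison inequalities (Vershynin, 2018), we use the following results.

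**(F1)** (Darmois–Skitovich; Kagan et al., 1973.) If two linear forms in independent variables are independent, every variable with a nonzero coefficient in both is normal.

**(F2)** (Eaton & Perlman, 1977.) An infinite irreducible group generated by orthogonal reflections is dense in the orthogonal group.

**(F3)** (Humphreys, 1990, Chapter 2.) A finite irreducible reflection group of rank at least nine has type $A$, $B$ or $D$. After an isometric embedding, its unit roots have the form $\pm e_p$ or $(\pm e_p\pm e_q)/\sqrt2$.

**(F4)** If $\max_k\mathbf\Sigma_{kk}\le\xi$, then with probability at least $1-2e^{-n/C}$, for all $h$,
$$\big|\,n^{-1/2}\|\mathbf Zh\|_2-\|h\|_\Sigma\big|\le\tfrac12\|h\|_\Sigma+C\sqrt{(\log d)/n}\,\|h\|_1.$$
This is the matrix deviation inequality (Vershynin, 2018, Section 9.1), applied to the unit ball of the norm on the right.

Write $a=\sqrt{s(\log d)/n}$, $\sigma_j^2=1/\mathbf\Omega_{jj}$ and $\|h\|_\ell=\sum_k\ell_k|h_k|$. On $\mathcal M(s,\xi)$ we have $\sigma_j^2\in[\xi^{-1},\xi]$ and $\|h\|_2^2\le\xi\|h\|_\Sigma^2$. When analyzing gFlipLasso under (C1), row-scale invariance lets us take $\mathbf X=\mathbf Z$. We may also assume that $d$ exceeds a large constant, since the probability bounds are otherwise vacuous.

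### A.2. Technical lemmas

**Lemma A.1. Independent errors force normality.** *If no node is isolated and $\epsilon_j$ is independent of $X_{-j}$ for every $j$, then $X$ is Gaussian and (1) holds.*

*Proof.* Write $\epsilon_j=\theta_j^TX$, where $\theta_j$ has coordinates $\theta_{jk}$ and $\theta_{jj}=1$. Let $f$ be the logarithm of the characteristic function of $X$ near zero, and let $f_j(t)=f(t\theta_j)$. The vector $x-x_j\theta_j$ has $j$-th coordinate zero, so independence gives
$$f(x)=f_j(x_j)+f(x-x_j\theta_j).$$
With $\nabla_vf(x)=f(x+v)-f(x)$, it follows that $\nabla_{t\theta_j}f(x)=\nabla_tf_j(x_j)$. Difference operators commute. Hence, for $j\ne k$ and small $x,t,u$,
$$\nabla_{u\theta_{kj}}\nabla_tf_j(x_j)=\nabla_{t\theta_{jk}}\nabla_uf_k(x_k).$$
The two sides involve different coordinates, so neither depends on $x$.

Suppose $\theta_{kj}\ne0$. The third differences of the continuous function $f_j$ then vanish near zero, so $f_j$ is quadratic there. Thus $\epsilon_j\sim N(m_j,\tau_j^2)$, and $\tau_j>0$ because $X$ has a density. The left side equals $-\tau_j^2\theta_{kj}tu$, which forces $\theta_{jk}\ne0$, and the same argument applies to $k$. Every node has a neighbor, so all errors are normal and $\tau_j^2\theta_{kj}=\tau_k^2\theta_{jk}$.

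The matrix $\mathbf\Omega_{jk}=\theta_{jk}/\tau_j^2$ is therefore symmetric. Put $q(x)=\frac12x^T\mathbf\Omega x-\sum_jm_jx_j/\tau_j^2$, so that $\partial_jq=(\theta_j^Tx-m_j)/\tau_j^2$. The density $p$ of $X$ is the normal density of $\theta_j^Tx$ times a function of $x_{-j}$. Hence $pe^q$ agrees almost everywhere with a function of $x_{-j}$. This holds for every $j$, so $pe^q$ is constant. Integrability gives $\mathbf\Omega\succ0$. ∎

**Lemma A.2. Dual representation.** *If $\psi\in\partial Q(r)$, there are $\mu_0,\mu_k\ge0$ with total $Q(r)$ such that*
$$r=V\circ\psi,\qquad V_i=\mu_0+\sum_k\mu_k\frac{\mathbf U_{ik}^2}{c^2\ell_k^2}.$$
*Moreover, $\sum_iV_i\le nQ(r)$, and every $\psi'\in K$ satisfies $\sum_iV_i(\psi_i-\psi_i')^2\le2r^T(\psi-\psi')$.*

*Proof.* The vector $\psi$ maximizes $r^T\psi$ over $K$, and zero is strictly feasible. The Lagrange conditions give $r=V\circ\psi$. Complementary slackness gives $\mu_0+\sum_k\mu_k=\sum_iV_i\psi_i^2=Q(r)$. The bound on $\sum_iV_i$ follows from the definition of $\ell_k$. Feasibility of $\psi'$ gives $\sum_iV_i\psi_i'^2\le Q(r)$, and expanding the square proves the last claim. ∎

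**Lemma A.3. Normalized rows.** *Assume (C1) and (C2).*

*(i) The entries of $\mathbf U$, $\mathbf Y$ and $\mathbf Y\mathbf\Omega$ have sub-Gaussian norm at most $C$. For fixed $h$, each of $|(\mathbf Uh)_i|$ and $|(\mathbf Yh)_i|$ is at least $\|h\|_\Sigma/(20\sqrt\xi)$ with probability at least $2/3$.*

*(ii) With probability at least $1-C/d$, simultaneously for all nodes,*
$$\min_i\rho_i^2\ge\frac1{4\xi},\qquad\max_{i,k}\mathbf Z_{ik}^2\le C\log d,\qquad C^{-1}\le\ell_k\le C,$$
$$\|\mathbf S\mathbf\Omega-\mathbf I\|_{\max}+\|\mathbf\Omega\mathbf S\mathbf\Omega-\mathbf\Omega\|_{\max}\le C\sqrt{(\log d)/n}.$$

*Proof.* (i) The variable $\xi d\rho_i^2$ stochastically dominates $\chi^2_{d-1}$, so $\mathbb P(\rho_i^2<1/(4\xi))\le e^{-d/C}$. The normalizer of $\mathbf Y$ is at least $\rho_i$. Each entry in question is thus a normal variable of variance at most $\xi$ divided by a number at least $\rho_i$. It is also bounded by $\xi\sqrt d$. For $t\le\xi\sqrt d$, its tail is at most $2e^{-t^2/C}+e^{-d/C}$, which proves sub-Gaussianity.

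By Markov's inequality, either normalizer exceeds $2\sqrt\xi$ with probability at most $1/4$. A standard normal lies in $(-0.1,0.1)$ with probability at most $0.08$. This proves the lower bound.

(ii) The first two bounds follow from union bounds and $n\le d^2$. The third follows from (i) and Bernstein's inequality. For the last, let $Z\sim N(0,\mathbf\Sigma)$ and $f=d/\|Z\|_2^2$, so that $\mathbb Ef=1$ and $\mathbb Ef^4\le C$. Gaussian integration by parts gives
$$\mathbb E[(h^TZ)(\mathbf\Omega Z)_jf]=h_j-\frac2d\,\mathbb E[(h^TZ)Z_jf^2].$$
Take $h=e_k$ and $h=\mathbf\Omega e_k$. The entries of both matrices in the claim then have mean $O(1/d)$. Each is an average of independent sub-exponential variables, so Bernstein's inequality and (C2) finish the proof. ∎

### A.3. Main lemmas

Fix a node $j$. Write $S=S_j$, $\delta=\hat\beta^{(j)}-\beta^{(j)}$, $r^*=y-\mathbf U\beta^{(j)}$ and $\hat r=r^*-\mathbf U\delta$. By optimality, there is $\hat\psi\in\partial Q(\hat r)$ with $\mathbf U^T\hat\psi\in\lambda\,\partial\|\hat\beta^{(j)}\|_\ell$. Put
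$$G=(\psi^*-\hat\psi)^T\mathbf U\delta,$$
with $\psi^*$ as constructed in the next lemma.

**Lemma A.4. The score and the cone.** *In a reflective model, there is $\psi^*\in\partial Q(r^*)$ such that, with probability at least $1-\alpha$, $|\mathbf U_{*,k}^T\psi^*|\le\lambda\ell_k/c$ for all $k$. On this event,*
$$0\le\hat r^T(\hat\psi-\psi^*)\le G\le\lambda(1+c^{-1})\|\delta_S\|_\ell-\lambda(1-c^{-1})\|\delta_{S^c}\|_\ell.\tag{4}$$

*Proof.* Let $\mathcal F$ be generated by $\mathbf X_{*,-j}$ and the magnitudes $|r_i^*|$. Given $\mathcal F$, the signs $\eta_i$ of $r_i^*$ are independent and uniform. Let $\psi^\circ$ be the maximizer of $\sum_i\psi_i|r_i^*|$ over $K$ with least norm. It is $\mathcal F$-measurable.

Since $K$ is invariant under sign changes, $\psi^*=\eta\circ\psi^\circ$ lies in $\partial Q(r^*)$. Hoeffding's inequality and $\|\mathbf U_{*,k}\circ\psi^\circ\|_2\le c\ell_k$ give
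$$\mathbb P\big(|\mathbf U_{*,k}^T\psi^*|>\lambda\ell_k/c\mid\mathcal F\big)\le2e^{-\lambda^2/(2c^4)}=\alpha/d.$$
A union bound proves the first claim.

Next, $G=r^{*T}(\psi^*-\hat\psi)+\hat r^T(\hat\psi-\psi^*)$, and both terms are nonnegative. The upper bound in (4) follows from $\psi^{*T}\mathbf U\delta\le\lambda\|\delta\|_\ell/c$ and $\hat\psi^T\mathbf U\delta\ge\lambda(\|\delta_{S^c}\|_\ell-\|\delta_S\|_\ell)$. ∎

**Lemma A.5. Error of one regression.** *Assume (C1), (C2) and $\alpha\ge d^{-2}$. On the events of Lemmas A.3(ii) and A.4, outside a further event of probability at most $C/d^2$,*
$$\|\delta\|_\Sigma\le Ca\,Q(r^*)/\sqrt n,\qquad\|\delta\|_1\le C\sqrt s\,\|\delta\|_\Sigma.$$

*Proof.* Put $x=\|\delta\|_\Sigma$ and $q=Q(r^*)/\sqrt n$, and assume $x>0$. From (4), the bounds on $\ell_k$ and the optimality of $\hat\beta^{(j)}$,
$$\|\delta\|_1\le Rx,\qquad G\le C\sqrt n\,ax,\qquad Q(\hat r)\le\sqrt n\,(q+Cax),\tag{5}$$
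where $R=C\sqrt s$ is deterministic. This proves the second claim.

Apply Lemma A.2 at $r^*$ and at $\hat r$, obtaining weights $V^*$ and $\hat V$. Then
$$\mathbf U\delta=(V^*-\hat V)\circ\psi^*+\hat V\circ(\psi^*-\hat\psi).\tag{6}$$
We test (6) against a vector from a small family that does not depend on the signs $\eta$.

*Step 1: the test vectors.* Let $\tau=1/(40\sqrt\xi)$. Let $\mathcal N$ be the set of averages of $m$ elements of $\{0,\pm Re_k:k\ne j\}$, so that $|\mathcal N|\le(2d)^m$. Following Maurey, draw the $m$ elements independently with mean $\delta/x$. Computing the variance of their average shows that some $h\in\mathcal N$ satisfies
$$\|h-\delta/x\|_\Sigma^2+n^{-1}\|\mathbf U(h-\delta/x)\|_2^2\le CR^2/m\le(\tau/8)^2,\tag{7}$$
for a suitable deterministic $m\le Cs$. In particular $\|h\|_\Sigma\ge1/2$. For each $h\in\mathcal N$, define the $\mathcal F$-measurable vector
$$t_i(h)=\operatorname{sign}((\mathbf Uh)_i)\,\mathbf 1\{|\psi_i^\circ|\le2/\sqrt n\}.$$
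Since $\|\psi^\circ\|_2\le1$, the indicator removes at most $n/4$ rows.

*Step 2: two uniform bounds.* By Lemma A.3(i), Hoeffding's inequality and (C2), outside an event of probability $|\mathcal N|e^{-n/18}\le d^{-2}$, every $h\in\mathcal N$ with $\|h\|_\Sigma\ge1/2$ has $|(\mathbf Uh)_i|\ge\tau$ on at least $n/2$ rows.

Set $\mathbf U_{i0}=1$. For fixed $h$ and $k$,
$$\sum_it_i(h)\psi_i^*\mathbf U_{ik}^2=\frac2{\sqrt n}\sum_i\eta_ib_i\mathbf U_{ik}^2,$$
with $\mathcal F$-measurable $|b_i|\le1$. Since $a$ is small and $\mathbf U_{ik}^2$ is sub-exponential,
$$\mathbb E\exp\Big(\pm a\sum_i\eta_ib_i\mathbf U_{ik}^2\Big)\le\big(\mathbb E\cosh(a\mathbf U_{1k}^2)\big)^n\le e^{Cna^2}.$$
As $na^2=s\log d$, Markov's inequality and a union bound give, outside an event of probability $d^{-2}$,
$$\max_{h\in\mathcal N}\max_k\Big|\sum_it_i(h)\psi_i^*\mathbf U_{ik}^2\Big|\le C\sqrt n\,a,\tag{8}$$
where $k=0$ is included.

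*Step 3: testing (6).* Take $t=t(h)$ with $h$ from (7). For the left side of (6),
$$t^T\mathbf U\delta\ge x(\tau n/4-\tau n/8)=\tau nx/8.$$
The multipliers in $V^*$ and $\hat V$ total $Q(r^*)$ and $Q(\hat r)$. Hence (8) and (5) give
$$t^T\big((V^*-\hat V)\circ\psi^*\big)\le C\sqrt n\,a\,\big(Q(r^*)+Q(\hat r)\big)\le Cna(q+ax).$$
By the Cauchy–Schwarz inequality, Lemma A.2, (4) and (5),
$$t^T\big(\hat V\circ(\psi^*-\hat\psi)\big)\le\sqrt{nQ(\hat r)\cdot2G}\le Cn\sqrt{ax(q+ax)}.$$
Together these give $x\le Ca(q+ax)+x/2$. For large $C_0$, the term in $a^2x$ can be absorbed, and $x\le Caq$. ∎

### A.4. Main theorems

**Proof of Theorem 3.1.** Fix $j$, and let $\nu_x$ be the law of $\epsilon_j$ given $X_{-j}=x$. It has a density for almost every $x$. An exact randomization preserves $\nu_{x_1}\otimes\dots\otimes\nu_{x_n}$ for almost every $(x_1,\dots,x_n)$. In particular, it is invertible.

(a) For a Gaussian law satisfying (1), $\epsilon_j$ is independent of $X_{-j}$, which gives the other two properties. Conversely, by Lemma A.1, it is enough to show that either property makes $\nu_x$ almost everywhere constant.

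Suppose the model is rank pivotal. Let $H_x$ and $H$ be the conditional and marginal distribution functions of $\epsilon_j$. Given the second and third regressors, the first of three errors is the largest with probability $1/3$. Thus $\int H_xH_{x'}\,dH=1/3$ for almost every $(x,x')$. Averaging over $x$ or $x'$ shows that $H_x-H$ and $H_{x'}-H$ are almost surely orthogonal in $L^2(H)$. The mean of their squared inner product is the squared Hilbert–Schmidt norm of the covariance operator of $H_{X_{-j}}$. That operator therefore vanishes, so $H_x=H$ in $L^2(H)$. Continuity and monotonicity give equality everywhere.

Suppose instead that $\mathbf T$ is exact and non-diagonal. There are two cases.

- If every column has one nonzero entry, so does every row. Choose $\mathbf T_{pq}\neq0$ with $p\ne q$. Then $\nu_{x_p}$ is a fixed dilation of $\nu_{x_q}$ for almost every pair, so $\nu_x$ is constant.
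- Otherwise, some column $q$ has two nonzero entries, one of them in a row $p\ne q$. By (F1), $\nu_x=N(m(x),v(x))$ almost everywhere. The identities $m(x_p)=\sum_i\mathbf T_{pi}m(x_i)$ and $v(x_p)=\sum_i\mathbf T_{pi}^2v(x_i)$ express $m(x_q)$ and $v(x_q)$ through the other observations. Both functions are therefore constant.

(b) The only dilations that preserve a probability density on the line are $\pm1$. This proves the first assertion. The model is reflective exactly when the law of $X$ is invariant under all the maps
$$\mathbf R_jx=x-2\epsilon_j(x)e_j,\qquad\epsilon_j(x)=x_j-x_{-j}^T\beta^{(j)}.$$

The group $\Gamma$ that they generate is bounded. Otherwise there would be $g_m\in\Gamma$ with $\|g_m\|\to\infty$ and $g_m/\|g_m\|\to\mathbf L\ne0$. Since $g_mX$ has the law of $X$, this would give $\mathbf LX=0$ almost surely, contradicting the existence of a density.

Let $\mathbf\Omega=\int g^Tg\,dg$, the Haar integral over the compact closure of $\Gamma$. Then $\mathbf\Omega\succ0$, and each $\mathbf R_j$ is orthogonal for the inner product $x^T\mathbf\Omega x'$. Its eigenspaces $\mathbb Re_j$ and $\{\epsilon_j=0\}$ are therefore orthogonal. Hence $e_j^T\mathbf\Omega x=\mathbf\Omega_{jj}\epsilon_j(x)$, which is (1).

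For a component $A$, the reflections $\mathbf R_j$ with $j\in A$ act only on $\mathbb R^A$. Their unit roots are $e_j/\sqrt{\mathbf\Omega_{jj}}$. An invariant subspace that is not orthogonal to $e_j$ contains $e_j$, and then contains $e_k$ for every neighbor $k$. So these reflections generate an irreducible group. It is finite exactly when $A$ is exceptional. Otherwise (F2) applies, and invariance of the law passes to the closure.

(c) Each $\mathbf R_j$ preserves $x^T\mathbf\Omega x$, which proves the first claim. If $\Gamma$ is finite, average over $\Gamma$ the uniform law on a small ball around a point with trivial stabilizer. The result is reflective. Its support consists of several disjoint convex bodies, so it is not elliptical. ∎

**Proof of Corollary 3.2.** On a connected graph, (1) determines $\mathbf\Omega$ up to a scalar. It therefore suffices to exclude the exceptional case. The Gram matrix $\mathbf P$ of the $d$ unit roots satisfies $\Lambda_{\max}(\mathbf P)\le\xi^2$ and $(\mathbf P^{-1})_{kk}=\mathbf\Omega_{kk}\mathbf\Sigma_{kk}\le\xi^2$.

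Suppose the group is finite. Using (F3), regard a root $(\pm e_p\pm e_q)/\sqrt2$ as an edge between coordinates $p$ and $q$. Non-orthogonal roots share a coordinate, so the coordinates in use form a connected graph. By linear independence, it has at least $d$ vertices. Its degrees are at most $2\xi^2$, because the squared inner products of $e_p$ with the roots sum to at most $\Lambda_{\max}(\mathbf P)$.

Take a spanning tree, and cut off the largest branch at its centroid. This removes one edge, say root $k$, and leaves two parts with at least $(d-1)/(2\xi^2)$ vertices each. The $k$-th vector of the dual basis is orthogonal to every other root, so its absolute value is constant on each part. Its inner product with root $k$ is one, so one of the two constants is at least $1/\sqrt2$. Its squared norm is $(\mathbf P^{-1})_{kk}$. Hence $\xi^2\ge(d-1)/(4\xi^2)$, a contradiction. ∎

**Proof of Theorem 3.3.** In this proof, $\mathbf X$ and $\mathbf Z$ omit column $j$, and $\delta=\hat\beta^{(j)}_{\rm rank}-\beta^{(j)}$. The errors are $\sigma_jw_ig_i$, with $g_i$ standard normal and $(w,g)$ independent of $\mathbf Z$. Let $\phi$ be the vector $\phi^\pi$ formed from their ranks, and put $u=w\circ\phi$. The Glivenko–Cantelli theorem and the law of large numbers give $\|u\|_2^2/n\to\kappa^2\mathbb Ew^2/3$ in probability.

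*Step 1: the simulated penalty.* Generate $\pi$ as the ranks of independent uniform variables $\upsilon_i$ on $[-1,1]$. Then $\phi^\pi=\frac{n+1}{n-1}\mathbb E[\upsilon\mid\pi]$ and $\mathbb Ee^{t\upsilon_i}\le e^{t^2/6}$. Jensen's inequality and a union bound give
$$\frac{n\lambda_j}2\le c\,\frac{n+1}{n-1}\max_k\|\mathbf X_{*,k}\|_2\sqrt{\tfrac23\log(2d/\alpha)}.$$
The moment assumption gives $\max_iw_i^2\log d=o_P(n)$. By Bernstein's inequality conditional on $w$, we have $\|\mathbf X_{*,k}\|_2^2/n\to\mathbb Ew^2$ uniformly in $k$. Therefore
$$n\lambda_j/2\le(1+o_P(1))\,(c/\kappa)\,\|u\|_2\sqrt{2(1+b)\log d}.\tag{9}$$

*Step 2: a direction aligned with the true score.* Given $u$, the vector $z=\mathbf Z^Tu/\|u\|_2$ is $N(0,\mathbf\Sigma_{-j,-j})$. Fix a small $\varepsilon>0$. Since $\sum_l\mathbf\Sigma_{kl}^2\le\xi^2$, greedy selection finds at least $(d-1)/(1+\xi^2/\varepsilon^2)$ coordinates with pairwise correlations at most $\varepsilon$. Form $n$ disjoint groups from them, each of size $d^{1-1/\gamma+o(1)}$.

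Let $h$ put mass $1/n$ on the maximizer of $z$ in each group. The Sudakov–Fernique inequality bounds the mean of each maximum from below, and each maximum has variance at most one. Hence
$$z^Th\ge(1-o_P(1))\sqrt{2(1-\varepsilon)(1-1/\gamma)\log d}.$$
The projection of the columns of $\mathbf Z$ onto $u^\perp$ is independent of $z$, and $\|h\|_\Sigma^2\le\xi/n$. Thus
$$\mathbf Zh=(z^Th)\,u/\|u\|_2+v,\qquad\|v\|_2=O_P(1).$$

*Step 3: the fit must change many ranks.* Optimality in (2) gives $\|\mathbf X^T\hat\phi\|_\infty\le n\lambda_j/2$. Here $\hat\phi_i$ is the average over $m\ne i$ of the signs of the fitted residual differences, with values in $[-1,1]$ at ties. Put $\hat u=w\circ\hat\phi$. Then $\hat u^T\mathbf Zh\le n\lambda_j/2$ and $\|\hat u\|_2=O_P(\|u\|_2)$.

Combine this with (9), Step 2 and the assumed inequality for $\kappa$. For small $\varepsilon$, there is $c_1>0$ such that $\hat u^Tu\le(1-c_1)\|u\|_2^2$ with probability tending to one. On that event, $\|\hat u-u\|_2\ge c_1\|u\|_2$.

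For $t>0$, let $p_n(t)$ be the fraction of pairs whose errors differ by at most $2t$. Any other pair keeps its order unless $|(\mathbf X\delta)_i|>t$ at one of its members. So, for any $M$,
$$\frac{\|\hat u-u\|_2^2}n\le2M^2\Big(2p_n(t)+\frac{4\|\mathbf X\delta\|_1}{nt}\Big)+\frac4n\sum_iw_i^2\mathbf 1\{w_i>M\}.$$
Choose $M$ large and then $t$ small, using the continuity of $F$ and $\sigma_j^2\ge1/\xi$. This yields $\|\mathbf X\delta\|_1\ge c_2n$ for some $c_2>0$, with probability tending to one. Since $\|\mathbf X\delta\|_1\le\|w\|_2\|\mathbf Z\delta\|_2$, (F4) gives
$$\|\delta\|_\Sigma+\sqrt{(\log d)/n}\,\|\delta\|_1\ge c_3>0\tag{10}$$
with probability tending to one.

*Step 4: conclusion.* Let $L(h)$ be the rank loss at $\beta^{(j)}+h$ minus its value at $\beta^{(j)}$. Then
$$\mathbb EL(h)=\mathbb E|w_1g_1-w_2g_2|\,\Big(\sqrt{\sigma_j^2+\|h\|_\Sigma^2}-\sigma_j\Big).$$
Write $L$ as an average over pairings of the observations, and apply symmetrization and contraction to each pairing. With $B=\{h:\|h\|_1\le\zeta\sqrt{n/\log d}\}$, this gives $\mathbb E\sup_B|L-\mathbb EL|\le C\zeta$.

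It suffices to treat small $\zeta$. If $\delta\in B$, then (10) gives $\|\delta\|_\Sigma\ge c_3/2$, so the function $\mathbb EL$ is at least some $c_4>0$ at $\delta$. On the other hand, optimality and (9) give $L(\delta)\le\lambda_j\|\delta\|_1\le C\zeta$. Markov's inequality proves the first assertion.

For the second, note that $\mathbf\Omega_{jj}\ge1$. If the $j$-th diagonal entry of $t\hat{\mathbf\Omega}_{\rm rank}$ is at most $1/2$, the error is at least $1/2$. Otherwise that column has $\ell_1$ norm at least $\|\hat\beta^{(j)}_{\rm rank}\|_1/2$. This is of larger order than $\|\mathbf\Omega_{*,j}\|_1=O(\sqrt s)$, by the first assertion. ∎

**Proof of Theorem 3.4.** Both claims are contained in Lemma A.4. ∎

**Proof of Theorem 3.5.** Work on the events of Lemmas A.3–A.5 for all nodes. Since $\epsilon^{(j)}=\sigma_j^2\mathbf Z\mathbf\Omega e_j$,
$$r_i^{*2}=\sigma_j^4(\mathbf Y\mathbf\Omega)_{ij}^2\Big(1+\frac{\mathbf Z_{ij}^2}{d\rho_i^2}\Big).$$
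The last factor is $1+O((\log d)/d)$. Lemma A.3 and (C2) therefore give $\|r^*\|_2^2/n=\sigma_j^2+O(a)$.

As $Q(r^*)\le\|r^*\|_2$, Lemma A.5 gives $\|\delta\|_\Sigma\le Ca$ and $\|\delta\|_1\le C\sqrt s\,a$. By (F4), $\|\mathbf U\delta\|_2\le C\sqrt n\,a$, so $|\hat\sigma_j-\sigma_j|\le Ca$.

Let $\mathbf\Delta=\hat{\mathbf\Omega}-\mathbf\Omega$. Its $j$-th column is $(\sigma_j^2/\hat\sigma_j^2-1)\mathbf\Omega_{*,j}-\delta/\hat\sigma_j^2$. Since $\|\mathbf\Omega_{*,j}\|_\Sigma^2\le\xi$ and $\|\mathbf\Omega_{*,j}\|_1\le\xi\sqrt{s+1}$,
$$\|\mathbf\Delta_{*,j}\|_\Sigma\le Ca,\qquad\|\mathbf\Delta_{*,j}\|_1\le C\sqrt s\,a,\qquad\|\mathbf Y\mathbf\Delta_{*,j}\|_2\le C\sqrt n\,a,\tag{11}$$
where the last bound uses (F4). The first two bounds give the Frobenius and $\ell_1$ rates. Finally,
$$\tilde{\mathbf\Omega}-\mathbf\Omega=(\mathbf\Omega-\mathbf\Omega\mathbf S\mathbf\Omega)+\mathbf\Delta^T(\mathbf I-\mathbf S\mathbf\Omega)+(\mathbf I-\mathbf\Omega\mathbf S)\mathbf\Delta-\mathbf\Delta^T\mathbf S\mathbf\Delta.\tag{12}$$
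Lemma A.3 bounds the first term. Together with (11), it bounds the entries of the other three by $Ca^2$. ∎

**Proof of Corollary 3.6.** Let $\chi_i=(\mathbf Y\mathbf\Omega)_{ij}(\mathbf Y\mathbf\Omega)_{ik}$ and $v_{jk}^2=\mathbb E\chi_i^2$. By Lemma A.3(i), $C^{-1}\le v_{jk}\le C$. We have $\mathbb E\chi_i=\mathbf\Omega_{jk}+O(1/d)$ and $a^2=o(n^{-1/2})$. Bernstein's inequality and (12) thus give, with probability tending to one and for all $j,k$,
$$|\tilde{\mathbf\Omega}_{jk}-\mathbf\Omega_{jk}|\le(\sqrt6+o(1))\,v_{jk}\sqrt{(\log d)/n}.$$

An average of $n$ independent squared sub-exponential variables is within $C(\sqrt{t/n}+t^2/n)$ of its mean with probability at least $1-2e^{-t}$ (Kuchibhotla & Chakrabortty, 2022). Since $\log^2d=o(n)$, we get $n^{-1}\sum_i\chi_i^2=v_{jk}^2+o_P(1)$ uniformly. The case $j=k$ gives $\max_j\|\mathbf Y\mathbf\Omega_{*,j}\|_4=O_P(n^{1/4})$. By (11), $\max_j\|\mathbf Y\mathbf\Delta_{*,j}\|_4=o_P(n^{1/4})$. Hölder's inequality now gives $\hat v_{jk}=v_{jk}+o_P(1)$ uniformly. Both claims follow because $\sqrt6<3$. ∎

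**Proof of Theorem 3.7.** Both estimators are invariant under a common rescaling of $\mathbf Z$, so take $\operatorname{tr}\mathbf\Sigma=d$. Let $\mathbf Z$ now omit column $j$, and write $\epsilon=\epsilon^{(j)}$, which is independent of $\mathbf Z$. With $\mathbf D=\operatorname{diag}(1/\rho_i)$, Gaussian concentration gives $\max_i|\mathbf D_{ii}^2-1|=o_P(1)$. Also $\ell_k^2=\mathbf\Sigma_{kk}+o_P(1)$ uniformly in $k$.

*Step 1: bounds for the square-root Lasso.* Let $\bar\beta=\beta^{(j)}+\bar\delta$ be any minimizer of (3) with $Q$ replaced by $\|\cdot\|_2$, and let $\bar r$ be its residual. Conditioning on $\mathbf Z$ shows that
$$\max_k\frac{|\mathbf U_{*,k}^Tr^*|}{\ell_k\|r^*\|_2}\le(1+o_P(1))\sqrt{2\log d},$$
which is below $\lambda/c$ with probability tending to one. The argument for (4) then places $\bar\delta$ in the cone, and (F4) gives $\|\bar\delta\|_1\le C\sqrt{s/n}\,\|\mathbf U\bar\delta\|_2$. By the optimality conditions,
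$$\|\mathbf U\bar\delta\|_2^2=\bar\delta^T\mathbf U^T(r^*-\bar r)\le C\lambda\|\bar\delta\|_1\big(2\|r^*\|_2+\|\mathbf U\bar\delta\|_2\big).$$
Hence $\|\mathbf U\bar\delta\|_2=O_P(\sqrt n\,a)$ and $\|\bar\delta\|_1=O_P(\sqrt s\,a)$. The same argument with $\mathbf D=\mathbf I$ gives these bounds for $\check\delta=\check\beta^{(j)}-\beta^{(j)}$.

*Step 2: the extra constraints are inactive.* Bernstein's inequality conditional on $\epsilon$ gives $\|\mathbf Z_{*,k}\circ\epsilon\|_2^2/n=\sigma_j^2\mathbf\Sigma_{kk}+o_P(1)$ uniformly in $k$. Moreover,
$$\max_k\|\mathbf U_{*,k}\circ\mathbf U\bar\delta\|_2\le\|\mathbf U\|_{\max}\|\mathbf U\bar\delta\|_2=O_P(a\sqrt{n\log d})=o_P(\sqrt n).$$
Thus $\|\mathbf U_{*,k}\circ\bar r\|_2/(\ell_k\|\bar r\|_2)\to1<c$ uniformly.

With probability tending to one, $Q(r)=\|r\|_2$ therefore holds near $\bar r$, and $\bar\beta$ minimizes (3). The set of all such $\bar\beta$ is nonempty, closed and relatively open in the convex set of minimizers of (3). The two sets coincide, so we may take $\bar\beta=\hat\beta^{(j)}$.

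*Step 3: removing the weights.* Put $h=\bar\delta-\check\delta$. Let $\bar g$ and $\check g$ be the $\ell_1$ subgradients in the two optimality conditions. Subtracting the conditions gives, uniformly in $k$,
$$\mathbf Z_{*,k}^T\big[(\mathbf D^2-\mathbf I)(\epsilon-\mathbf Z\check\delta)-\mathbf D^2\mathbf Zh\big]=\lambda\sigma_j\sqrt{n\mathbf\Sigma_{kk}}\,(\bar g_k-\check g_k)+o_P(\lambda\sqrt n).$$
Conditioning on $\mathbf Z$ gives $\|\mathbf Z^T(\mathbf D^2-\mathbf I)\epsilon\|_\infty=o_P(\lambda\sqrt n)$. Multiply the display by $h_k$, sum over $k$, and use $(\bar g_k-\check g_k)h_k\ge0$. We obtain
$$\|\mathbf D\mathbf Zh\|_2^2\le o_P(\lambda\sqrt n)\|h\|_1+o_P(1)\|\mathbf Zh\|_2\|\mathbf Z\check\delta\|_2=o_P(na^2).$$
By (F4), $\|h\|_2\le o_P(a)+O_P(a^2)=o_P(a)$. ∎
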